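# Incremental Matrix Factorization for Trace Norm Regularization Can Need Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Trace norm regularized problems are often solved in factorized form, with the width of the factors chosen incrementally: one runs gradient descent to a critical point, tests it for global optimality, and appends a random column if the test fails. Ciliberto, Stamos and Pontil state that this meta-algorithm finds a global minimizer of an $n\times m$ problem, with probability one, by width $d=\min(n,m)$. In this paper we show that the statement is false, and that no polynomial in $d$ can replace the bound. We construct a least squares problem on which the meta-algorithm almost surely stops at width exactly $2^{\lfloor d/6\rfloor+1}-1$. Halfway through, it has achieved less than one percent of the possible decrease of the objective. Yet gradient descent at width two solves the same problem from almost every starting point. If $b$ random columns are appended at a time, $2^{\Omega(d/b)}$ stages can still be needed, and the guarantee at width $d$ requires $b=\Omega(d)$. Finally, we show that an exponential lower bound persists when the stages are stopped at a common, sufficiently small tolerance.

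## 1 Introduction

Regularization with the trace norm is a standard way to learn a low rank matrix. For large problems, the matrix is usually written as a product $AB^\top$ of two factors with $r$ columns, and the trace norm is replaced by the squared Frobenius norms of the factors [2, 3]. The new problem is smooth but not convex, and a suitable width $r$ is not known in advance. A natural response is to start with a small width and increase it until an optimality certificate is found [4, 5, 6].

Ciliberto, Stamos and Pontil [1] study a particularly simple scheme of this kind. They give a necessary and sufficient test for a critical point to solve the convex problem. They also show that at width $d=\min(n,m)$ every other critical point is a strict saddle, which randomly initialized gradient descent avoids [7]. From this they conclude that their meta-algorithm, which appends one random column per stage, succeeds with probability one within $d$ stages [1, Cor. 6]. They ask when it can be guaranteed to stop as soon as the width exceeds the rank of a minimizer.

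Later work has determined precisely which widths exclude spurious second-order critical points for well-conditioned losses [8, 9, 10]. Such points can exist at every width below $d$, but not at width $d$. These results therefore give no reason for an incremental method to need more than $d$ stages.

In this paper we show that it can need exponentially many, on a least squares problem that has a minimizer of rank two and no spurious second-order critical point at any width $r\geq2$. The cause is the warm start. Randomizing one column does not give the starting point a density, and in our example every stage between the first and the last starts on the stable set of a strict saddle. We arrange these saddles so that the meta-algorithm simulates a binary counter.

Sec. 2 recalls the problem and the meta-algorithm. Sec. 3 describes the construction and states the results, and Sec. 4 follows a small instance through its stages. All proofs are in the Appendix.

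## 2 Background and Problem Setting

For $\lambda>0$ we consider the problem of minimizing

$$f_\lambda(W)=\ell(W)+\lambda\|W\|_*,\qquad W\in\mathbb R^{n\times m}.$$

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$ for the trace, Frobenius and operator norms, and set $d=\min(n,m)$. All our losses are *least squares losses*: up to an additive constant, $\ell(W)=\frac12\|\mathcal A(W)-\xi\|_2^2$ for a linear map $\mathcal A$ and a vector $\xi$. They satisfy the assumptions of [1].

### 2.1 Factorization and the Optimality Criterion

The factorized objective of width $r$ is

$$g_{\lambda,r}(A,B)=\ell(AB^\top)+\frac\lambda2\big(\|A\|_F^2+\|B\|_F^2\big),\qquad A\in\mathbb R^{n\times r},\ B\in\mathbb R^{m\times r}.$$

By [1, Thm. 3], a critical point $(A,B)$ yields a minimizer $AB^\top$ of $f_\lambda$ if and only if

$$\|\nabla\ell(AB^\top)\|\le\lambda. \tag{1}$$

A critical point is a *strict saddle* if the Hessian there has a negative eigenvalue. Gradient descent (GD) with step $\gamma>0$ is the iteration

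$$A^+=A-\gamma\big(\nabla\ell(AB^\top)B+\lambda A\big),\qquad B^+=B-\gamma\big(\nabla\ell(AB^\top)^\top A+\lambda B\big). \tag{2}$$

We call $\gamma$ *admissible* for a starting point if the iterates converge and all of them satisfy $\gamma(\lambda+\|\nabla\ell(AB^\top)\|)<1$. Every sufficiently small step is admissible (Lemma A.1).

### 2.2 The Incremental Approach

We state the meta-algorithm with $b$ new columns per stage and no cap on the width.

> **Algorithm 1 (Meta-algorithm).** Start from factors with no columns. For $t=1,2,\dots$:
>
> 1. Append $b$ random columns to each factor.
> 2. Run GD on $g_{\lambda,bt}$ from this point with an admissible step. Let $(A,B)$ be the limit and $W_t=AB^\top$.
> 3. Stop if $\|\nabla\ell(W_t)\|\le\lambda+\epsilon_{\rm crit}$.

We assume only that, given the past, the new entries have a joint density. The step may depend on the stage and on its starting point. Step 2 is exact until Sec. 3.4.

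For $b=1$, with the loop cut off at $t=d$, this is Algorithm 1 of [1]. It also covers Algorithm 2 of [1], where the new column is an escape direction plus Gaussian noise. We address three questions.

- **How large can the final width be?** The bound asserted in [1] is $d$.
- **How much randomness does a stage need?** If $b\ge d$, the first stage succeeds almost surely by [1, Thm. 5]. The appeal of the incremental approach lies in taking $b$ much smaller.
- **Does exact convergence matter?** An implementation ends each stage once the gradient is small.

## 3 Analysis

The argument has four steps.

- (Prop. 1) For a family of least squares losses, the stages of Algorithm 1 follow a deterministic working set iteration, regardless of the columns drawn.
- (Prop. 2) This iteration can count in binary.
- (Thm. 3) Hence the final width can be exponential in $d$, although width $b+1$ would have sufficed.
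- (Thm. 6) By controlling how long each stage lasts, we obtain the same behavior with a positive tolerance.

**Remark 1 (Earlier work).** The closest negative results that we know are those of Ouyang, Pong and Yue [8] and McRae and Zhang [9], which construct spurious second-order critical points of $g_{\lambda,r}$ for $r<d$. See [10, 11] for unregularized problems. Du et al. [12] show that GD from a random point can take exponential time to pass a chain of strict saddles. There GD still converges to a minimizer, whereas here the stages converge to the saddles. Guarantees which assume that each stage reaches a local minimizer, as in [4, 6], are not affected by our results.

Several ingredients have precedents. Conservation of rank along factorized gradient dynamics is well known; see for example [13]. Binary counters underlie the lower bounds for policy iteration in [14, 15]. Exponentially separated weights produce long transients in symmetric threshold networks [16], and Wolfe's active set method can take exponentially many steps [17]. These works concern other iterations, and we use none of their results.

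### 3.1 From Gradient Descent to a Working Set Iteration

Let $\phi:\mathbb R^K\to\mathbb R$ be a strictly convex quadratic and let $c_1,\dots,c_K\ge0$. Starting from $S_0=\emptyset$, define

$$\phi_t(z)=\phi(z)+\frac12\sum_{i\notin S_{t-1}}c_iz_i^2,\qquad z^t=\operatorname*{argmin}_{z\ge0}\phi_t(z),\qquad S_t=\{i:z_i^t>0\}. \tag{3}$$

Thus a variable pays a penalty during the step in which it enters the support. For $i\notin S_t$ we call $\partial_i\phi(z^t)\ge0$ the *slack* of $i$ at step $t$.

We represent each variable by a diagonal block of $W$. If $c_i>0$, let $h_i=b+1$ and $\omega_i=b(b+1)c_i$. If $c_i=0$, let $h_i=\omega_i=1$. Assume $\sum_ih_i\le d$, and take consecutive diagonal blocks of sizes $h_1,\dots,h_K$. Let $X_i$ be the symmetric part of the $i$-th block of $W$, let $z_i=\operatorname{tr}X_i$, and put

$$F(X)=\phi(z)+\frac12\sum_i\omega_i\Big\|X_i-\frac{z_i}{h_i}I\Big\|_F^2,\qquad \ell(W)=F(X)-\lambda\sum_iz_i. \tag{4}$$

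This is a least squares loss, because it is a strictly convex quadratic function of the linear image $X=(X_1,\dots,X_K)$ of $W$.

Let $A_i,B_i$ be the rows of $A,B$ that belong to block $i$. If they vanish at the end of a stage, then GD can use only the $b$ new columns for this block in the next stage, however wide the factors are. A block of size $b+1$ and rank $b$ is not a multiple of the identity, so it pays the second term of $F$. Accordingly, set $\rho_i^t=b$ if $c_i>0$ and $i\notin S_{t-1}$, and $\rho_i^t=h_i$ otherwise.

**Proposition 1 (Stages of the Meta-algorithm).** *Suppose that all slacks at steps $1,\dots,T$ are at most $2\lambda$. Run $T$ stages of Algorithm 1 on the loss (4), ignoring the stopping test. With probability one, the following holds at the end of every stage $t\leq T$. The rows outside the blocks vanish, $A_i=B_i$, and $A_i$ has $\rho_i^t$ singular values equal to $(z_i^t/\rho_i^t)^{1/2}$ and no other nonzero ones. Moreover,*

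$$f_\lambda(W_t)=\phi_t(z^t),\qquad \big(\|\nabla\ell(W_t)\|-\lambda\big)_+=(b+1)\max_{i\notin S_{t-1}}c_iz_i^t, \tag{5}$$

*where an empty maximum is zero.*

### 3.2 A Binary Counter

By (5), the criterion fails as long as penalized variables keep entering the support. Any number of them may enter at once, so the difficulty is to make some of them wait exponentially long.

We use $3k$ variables $p_j,q_j,y_j$, $j=1,\dots,k$, and a large parameter $M$. Define the affine functions

$$u_j=\frac{p_j+q_j}{M^{2j}},\qquad v_j=\frac{y_j}{M^{2j-1}},\qquad w_j=p_j-q_j,$$

$$\beta_j=1-4\sum_{i>j}(u_i-v_i),\qquad \sigma_j=5\sum_{i<j}(1-u_i)-10k\sum_{i=1}^k(u_i-v_i),$$

and let

$$\phi=\frac12\sum_{j=1}^k\Big[M^{2j}(u_j-\beta_j)^2+M^{2j-1}(v_j-2u_j+1)^2+(w_j-\sigma_j)^2\Big]. \tag{6}$$

The penalty coefficient is $1$ for $p_j$ and $q_j$, and $M^{1-2j}$ for $y_j$.

The value $u_j$ serves as the $j$-th binary digit. Because of the last term in (6), it can reach $1$ only if $p_j$ and $q_j$ grow together, and for this both must already be in the support. While $\sigma_j$ alternates in sign, they enter in turn and displace each other. Once all lower digits are set, $\sigma_j$ vanishes and both are in the support, so the digit switches on at the next step. The variable $v_j$ lags one step behind. During that step the difference $u_j-v_j$ clears the lower digits and makes every $\sigma_i$ negative, which sustains the alternation.

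**Proposition 2 (The Counter).** *Let $T=2^{k+1}-1$. The quadratic (6) is strictly convex, and for all sufficiently large $M$ the iteration (3) has the following properties.*

1. *All slacks at steps $1,\dots,T$ lie in $(1/2,3k)$.*
2. *For every $1\le t<T$, some $i\notin S_{t-1}$ has $c_iz_i^t>1/3$.*
3. *$S_{T-1}$ contains all the variables, and $\phi(z^T)=0$.*
4. *$\phi_t(z^t)>0.99\,\phi(0)$ for $1\le t<2^k$.*

*One can take for $M$ an integer with $\operatorname{poly}(k)$ bits.*

### 3.3 Exponential Width

Combining the two propositions gives our main result.

**Theorem 3 (Exponential Width).** *Let $b,k\ge1$, $d\ge3(b+1)k$, $\lambda>0$ and $T=2^{k+1}-1$. There is a least squares loss on $\mathbb R^{n\times m}$ with the following properties.*

*(a) For every $r\ge b+1$, each critical point of $g_{\lambda,r}$ either yields a minimizer of $f_\lambda$ or is a strict saddle. From almost every starting point, GD with an admissible step converges to a point of the first kind. In particular, $f_\lambda$ has a minimizer of rank at most $b+1$.*

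*(b) If $0\le\epsilon_{\rm crit}\le\lambda/(3k)$, then with probability one Algorithm 1 performs exactly $T$ stages, and*

$$\|\nabla\ell(W_t)\|>\Big(1+\frac1{3k}\Big)\lambda\qquad\text{for }1\le t<T,$$

$$f_\lambda(W_t)-\min f_\lambda>0.99\,\big(f_\lambda(0)-\min f_\lambda\big)\qquad\text{for }1\le t<2^k. \tag{7}$$

For $b=1$ and $k=\lfloor d/6\rfloor$, this is the example announced in the abstract. By (a), the stages $2,\dots,T-1$ all converge to strict saddles.

**Corollary 4 (Failure at Full Width).** *If $d\ge12(b+1)$, there is a least squares loss for which, with probability one, none of $W_1,\dots,W_{\lceil d/b\rceil}$ minimizes $f_\lambda$.*

In particular, [1, Cor. 6] fails for every $d\ge24$. Since $b\geq d$ is enough, the number of new columns per stage needed for that guarantee is $\Theta(d)$. Thm. 3 also shows that a polynomial bound on the number of stages requires $b=\Omega(d/\log d)$.

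There is no conflict with [1, Thm. 5], which excludes a null set of starting points: the warm starts lie in that set. Perturbing *all* entries of the factors, an option discussed in [1, Sec. 3.2] but used in neither of its two algorithms, restores the guarantee.

The values $f_\lambda(W_t)$ in our example decrease strictly. For such runs the number of stages is at most exponential in $(n+m)d$.

**Proposition 5 (Upper Bound).** *For a least squares loss, the functions $g_{\lambda,r}$, $r\ge1$, together have at most $5^{(n+m)d}$ critical values. This also bounds the number of stages of any run in which each stage ends at a lower objective value than the previous one.*

### 3.4 Positive Tolerances

The proof of Prop. 1 uses blocks that vanish exactly. Suppose instead that each stage ends at the first iterate with $\|\nabla g_{\lambda,bt}\|_F\le\epsilon_{\rm conv}$. These blocks are then only small, and they may grow back in the next stage. We prevent this by adding $2k+3$ variables that read the counter and make every stage much shorter than the previous one.

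**Theorem 6 (Exponential Width with a Tolerance).** *If $d\ge3(b+1)k+2k+3$, the loss in Thm. 3 can be chosen so that the following also holds. Let $0<\epsilon_{\rm crit}\le\lambda/(3k)$, and let the new columns be drawn independently at each stage from a density with bounded support. Then, for every sufficiently small fixed step $\gamma$, the probability that the algorithm performs exactly $T$ stages and satisfies (7) tends to one as $\epsilon_{\rm conv}\to0$.*

This construction uses coefficients whose magnitudes are doubly exponential in $k$. We do not quantify how small $\epsilon_{\rm conv}$ must be.

## 4 A Worked Example

Table 1 lists the ranks of the six blocks for $b=1$ and $k=2$. The entries are read off from the proof of Prop. 2. A block has rank one in the stage in which its variable enters the support, and each such block violates (1).

| stage and width $t$ | $p_2$ | $q_2$ | $y_2$ | $p_1$ | $q_1$ | $y_1$ | counter |
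|---|---|---|---|---|---|---|---|
| 1 | 1 | 0 | 0 | 1 | 1 | 0 | 00 |
| 2 | 0 | 1 | 0 | 2 | 2 | 1 | 01 |
| 3 | 1 | 2 | 0 | 2 | 2 | 2 | 01 |
| 4 | 2 | 2 | 1 | 0 | 2 | 0 | 10 |
| 5 | 2 | 2 | 2 | 1 | 2 | 0 | 10 |
| 6 | 2 | 2 | 2 | 2 | 2 | 1 | 11 |
| 7 | 2 | 2 | 2 | 2 | 2 | 2 | 11 |

*Table 1: Block ranks at the end of each stage.*

At stage 2, $q_2$ displaces $p_2$, so the high digit has to wait. At stage 4 it switches on and erases two completed blocks, which must then be rebuilt. Each further digit adds six rows and columns and doubles the length of the run. Four digits give 31 stages on a $24\times24$ problem.

## 5 Conclusions

We showed that appending random columns to a converged factorization does not inherit the guarantees of a random initialization. On a least squares problem that GD solves at width two, the incremental method needs exponential width with probability one.

Two questions remain open. For $b=1$, square matrices and strictly decreasing runs, our bounds on the worst-case number of stages are $2^{\Omega(d)}$ and $2^{O(d^2)}$, and we do not know which is closer to the truth. Our losses are also ill-conditioned and depend only on diagonal blocks of $W$. They do not settle whether $d$ stages suffice for matrix completion or for well-conditioned losses.

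## References

[1] C. Ciliberto, D. Stamos and M. Pontil. Reexamining low rank matrix factorization for trace norm regularization. arXiv:1706.08934, 2017.

[2] N. Srebro, J. D. M. Rennie and T. S. Jaakkola. Maximum-margin matrix factorization. *Advances in Neural Information Processing Systems 17*, 2005.

[3] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95(2), 2003.

[4] M. Journée, F. Bach, P.-A. Absil and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, 20(5), 2010.

[5] B. Mishra, G. Meyer, F. Bach and R. Sepulchre. Low-rank optimization with trace norm penalty. *SIAM Journal on Optimization*, 23(4), 2013.

[6] B. D. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.

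[7] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. *Conference on Learning Theory*, 2016.

[8] W. Ouyang, T. K. Pong and M.-C. Yue. Burer-Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349, 2025.

[9] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

[10] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.

[11] B. Yalcin, H. Zhang, J. Lavaei and S. Sojoudi. Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods. arXiv:2110.10279, 2021.

[12] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Poczos and A. Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412, 2017.

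[13] Z. Li, Y. Luo and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. arXiv:2012.09839, 2020.

[14] O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. *Logic in Computer Science*, 2009.

[15] J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010.

[16] E. Goles and J. Olivos. The convergence of symmetric threshold automata. *Information and Control*, 51(2), 1981.

[17] J. A. De Loera, J. Haddock and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing*, 49(1), 2020.

[18] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2), 2005.

[19] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15(2), 1964.

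# Appendix

We first record two lemmas and then prove the results of Sec. 3. We write $g$ for $g_{\lambda,r}$ when the width is clear, and index GD iterations by $s$.

## A Auxiliary Results

**Lemma A.1 (Small Steps Are Admissible).** *Fix a least squares loss, a width and a bounded set of starting points. Every sufficiently small $\gamma$ is admissible for all of these points.*

**Proof.** The polynomial $g$ is coercive, so the starting points lie in a compact sublevel set $\mathcal K$. Take $\gamma$ so small that $\gamma\|\nabla g\|_F\le1$ and $\gamma(\lambda+\|\nabla\ell(AB^\top)\|)<1$ on $\mathcal K$, and $\gamma\|\nabla^2g\|\le1$ within distance one of $\mathcal K$. By Taylor's formula the iterates $Y_s$ stay in $\mathcal K$ and satisfy

$$g(Y_s)-g(Y_{s+1})\ge\tfrac12\|\nabla g(Y_s)\|_F\,\|Y_{s+1}-Y_s\|_F .$$

In particular, $g(Y_{s+1})=g(Y_s)$ implies $Y_{s+1}=Y_s$. For a real analytic $g$, every bounded sequence with these two properties converges [18, Thm. 3.2]. ∎

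**Lemma A.2 (No Loss of Rank in the Limit).** *Let $U_{s+1}=P_sU_s$, where the $P_s$ are symmetric and invertible. Suppose that $U_s\to U$ and $P_s\to P=I+\alpha\Pi$, where $\alpha>0$ and $\Pi$ is the orthogonal projection onto $\operatorname{range}(U)^\perp$. Then $\operatorname{rank}U=\operatorname{rank}U_0$.*

**Proof.** All the $U_s$ have the same rank $\rho$, and $\operatorname{rank}U\le\rho$. Suppose the inequality is strict. Then the product $D_s>0$ of the squares of the nonzero singular values of $U_s$ tends to zero. If the columns of $E_s$ form an orthonormal basis of $\operatorname{range}(U_s)$, then

$$D_{s+1}=\det(E_s^\top P_s^2E_s)\,D_s.$$

By a dimension count, $\operatorname{range}(E_s)$ contains a nonzero vector of $\operatorname{range}(\Pi)$. So the matrix $E_s^\top P^2E_s\succeq I$ has the eigenvalue $(1+\alpha)^2$, and its determinant is at least $(1+\alpha)^2$. Since $P_s\to P$, the sequence $D_s$ eventually increases, a contradiction. ∎

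## B Proofs

### Proof of Proposition 1

*Dynamics of a block.* The gradient of $F$ with respect to $X_i$ is

$$G_i=\omega_iX_i-a_iI,\qquad a_i=\frac{\omega_iz_i}{h_i}-\partial_i\phi(z). \tag{8}$$

The matrix $\nabla\ell(W)$ has diagonal blocks $G_i-\lambda I$ and is zero elsewhere. Put $U_i=(A_i+B_i)/2$ and $V_i=(A_i-B_i)/2$, and let $R$ collect the rows of $A$ and $B$ outside the blocks. Then

$$X_i=U_iU_i^\top-V_iV_i^\top,\qquad g=F(X)+2\lambda\sum_i\|V_i\|_F^2+\frac\lambda2\|R\|_F^2, \tag{9}$$

and (2) becomes

$$U_i^+=(I-\gamma G_i)U_i,\qquad V_i^+=\big(I-\gamma(2\lambda I-G_i)\big)V_i,\qquad R^+=(1-\gamma\lambda)R. \tag{10}$$

For an admissible step, $I-\gamma G_i$ is invertible at every iterate, because $\|G_i\|\le\lambda+\|\nabla\ell(W)\|$.

*Critical points.* At a critical point, $R=0$, $G_iU_i=0$ and $G_iV_i=2\lambda V_i$. The ranges of $U_i$ and $V_i$ are therefore orthogonal. On the first, $X_i$ is positive definite and, by (8), acts as $a_i/\omega_i$. On the second, it is negative definite and acts as $(a_i+2\lambda)/\omega_i$. Hence

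$$U_i\ne0\ \Rightarrow\ a_i>0,\qquad V_i\ne0\ \Rightarrow\ a_i<-2\lambda. \tag{11}$$

*Induction on $t$.* Before the new columns are appended, $U_i$ is nonzero exactly when $i\in S_{t-1}$. The $b$ new columns of $U_i$ have a density. Almost surely, they raise its rank by $b$ or up to $h_i$, whichever is less. So $U_i$ starts stage $t$ with rank $\rho_i^t$.

Let $\bar c_i=c_i$ if $i\notin S_{t-1}$ and $\bar c_i=0$ otherwise. By the choice of $\omega_i$,

$$\omega_i\Big(\frac1{\rho_i^t}-\frac1{h_i}\Big)=\bar c_i. \tag{12}$$

The limit of the stage is a critical point. There, by (11), each block is in one of three cases.

(i) $a_i>0$. Then $V_i=0$ and $G_i=-a_i\Pi$, where $\Pi$ projects onto $\operatorname{range}(U_i)^\perp$. Lemma A.2, applied to (10), gives $\operatorname{rank}U_i=\rho_i^t$. Thus $z_i=\rho_i^ta_i/\omega_i>0$, and (8) and (12) give $\partial_i\phi(z)=-\bar c_iz_i$.

(ii) $-2\lambda\le a_i\le0$. Then $U_i=V_i=0$, $z_i=0$ and $\partial_i\phi(z)=-a_i\in[0,2\lambda]$.

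(iii) $a_i<-2\lambda$. Then $U_i=0$ and $h_i(a_i+2\lambda)\le\omega_iz_i\le0$. Thus $z_i\le0$ and, by (8), $\partial_i\phi(z)\ge2\lambda$.

Each coordinate of $z^t$ satisfies either $z_i^t>0$ and $\partial_i\phi(z^t)=-\bar c_iz_i^t$, or $z_i^t=0$ and $\partial_i\phi(z^t)\in[0,2\lambda]$. In each of the six combinations,

$$\big(\partial_i\phi(z)-\partial_i\phi(z^t)\big)(z_i-z_i^t)\le0.$$

Summing over $i$ and using strict convexity, we get $z=z^t$. Case (iii) is now excluded, since it would give $z_i^t=0$ and a slack $-a_i>2\lambda$. This proves the description of the factors and completes the induction.

*Value and criterion.* Apart from zero rows and columns, $W_t$ is symmetric positive semidefinite, so $\|W_t\|_*=\sum_iz_i^t$. Together with (12), this gives $f_\lambda(W_t)=g=F(X)=\phi_t(z^t)$.

In case (ii), $\|G_i-\lambda I\|\le\lambda$. In case (i), $G_i=0$ unless $\rho_i^t<h_i$. If $\rho_i^t<h_i$, then $\|G_i-\lambda I\|=\lambda+a_i$ with $a_i=\omega_iz_i^t/b=(b+1)c_iz_i^t$. This proves (5). ∎

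### Proof of Proposition 2

In the coordinates $u_k,v_k,\dots,u_1,v_1,w_1,\dots,w_k$, the $3k$ affine functions that are squared in (6) form a triangular system with unit diagonal. So $\phi$ is strictly convex.

Outside its own term, $u_j$ occurs in (6) only in terms of weight at most $M^{2j-1}$, and $v_j$ only in terms of weight at most $M^{2j-2}$. Therefore

$$\begin{aligned}
\partial\phi/\partial p_j&=(u_j-\beta_j)+(w_j-\sigma_j)+O(1/M),\\
\partial\phi/\partial q_j&=(u_j-\beta_j)-(w_j-\sigma_j)+O(1/M),\\
\partial\phi/\partial y_j&=v_j-2u_j+1+O(1/M).
\end{aligned} \tag{13}$$

Here $k$ is fixed, and $O(1/M)$ denotes an affine function of $(u,v,w)$ whose coefficients are $O(1/M)$. In the derivatives of $\phi_t$, the terms $p_j$, $q_j$ and $v_j$, respectively, are added when the corresponding variable is not in $S_{t-1}$.

*The supports.* For $1\le t\le T$, write $\lfloor t/2\rfloor=\sum_{j=1}^k\nu_j2^{j-1}$ with $\nu_j\in\{0,1\}$. We claim that $S_t$ contains exactly the following variables of digit $j$:

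- $p_j,q_j,y_j$, if $\nu_j=1$;
- $q_j$, if $\nu_j=0$ and $t$ is even;
- $p_j,q_j$, if $t$ is odd and $j$ is the lowest index with $\nu_j=0$;
- $p_j$, if $t$ is odd and $j$ is any other index with $\nu_j=0$.

We argue by induction on $t$. Set the variables outside the claimed support to zero, and require the derivatives of $\phi_t$ to vanish on it. It suffices to show that the solution of this linear system is positive on the claimed support and has positive slacks elsewhere.

If $\nu_j=1$, we use $(u_j,v_j,w_j)$ as unknowns. In this case $p_j$ and $q_j$ belong to $S_{t-1}$ and carry no penalty. If $\nu_j=0$, the unknowns are those of $p_j,q_j$ that lie in the claimed support. In this case $v_j=0$, and the coefficients of $u_j=M^{-2j}(p_j+q_j)$ tend to zero. With these unknowns, the coefficients of the system converge as $M\to\infty$.

In the limiting system, $u_j=v_j=0$ when $\nu_j=0$. When $\nu_j=1$, the equations are

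$$u_j=\beta_j,\qquad w_j=\sigma_j,\qquad v_j=\begin{cases}2u_j-1&\text{if }y_j\in S_{t-1},\\ u_j-\frac12&\text{otherwise.}\end{cases}$$

Solving from $j=k$ downwards determines $u$ and $v$ uniquely, and gives $u_j=\nu_j$.

- If $t$ is odd, then $v=u$ and all $\beta_j=1$. Also, $\sigma_j$ is five times the number of zero digits below $j$.
- If $t$ is even, let $j_0$ be the lowest index with $\nu_{j_0}=1$. It was the lowest zero digit at step $t-1$. Then $v_{j_0}=1/2$ and $v_j=u_j$ for $j\ne j_0$. Hence $\beta_j=1$ for $j\ge j_0$, $\beta_j=-1$ for $j<j_0$, and $-5k\le\sigma_j\le-5$ for all $j$.

Each zero digit now has its own nonsingular system in one or two unknowns. By (13), the solutions are as follows.

| zero digit $j$ | in $S_{t-1}$ | $\beta_j$ | $\sigma_j$ | $(p_j,q_j)$ | slack within the pair |
|---|---|---|---|---|---|
| $t=1$, lowest | none | $1$ | $0$ | $(1,1)$ | none |
| $t>1$ odd, lowest | $q_j$ | $1$ | $0$ | $(2,3)$ | none |
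| $t$ odd, not lowest | $q_j$ or none | $1$ | $\ge5$ | $(\frac{1+\sigma_j}2,0)$ | $\frac{\sigma_j-3}2$ |
| $t$ even, $j>j_0$ | $p_j$ | $1$ | $\le-5$ | $(0,\frac{1-\sigma_j}2)$ | $\frac{-\sigma_j-3}2$ |
| $t$ even, $j<j_0$ | $p_j,q_j,y_j$ | $-1$ | $\le-5$ | $(0,-\sigma_j-1)$ | $2$ |

In every row, the slack of $y_j$ is $1$. So the limiting system is nonsingular and all its slacks lie in $[1,5k/2]$. For large $M$ the actual system is nonsingular too, and its solution and slacks converge to these values. When $\nu_j=1$, the variables $p_j,q_j=(M^{2j}u_j\pm w_j)/2$ and $y_j$ are then positive. There are finitely many steps, so the claim holds for all of them once $M$ is large. This also proves property 1.

*The other properties.* For odd $t<T$, the variable $p_j$ of the lowest zero digit enters the support, with limiting value at least $1$. For even $t$, the variable $y_{j_0}$ enters, and $M^{1-2j_0}y_{j_0}=v_{j_0}\to1/2$. This proves property 2.

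At step $T-1$ all digits are one, so $S_{T-1}$ contains every variable and $\phi_T=\phi$. The point with $u_j=v_j=1$ and $w_j=0$ for all $j$ is nonnegative and has $\phi=0$. This proves property 3.

If $t<2^k$, then $\nu_k=0$, so $u_k\to0$. Since $\beta_k=1$, we have $\phi_t(z^t)\ge\frac12M^{2k}(1-u_k)^2$, whereas $\phi(0)=\frac12M^{2k}(1+o(1))$. This proves property 4.

*The size of $M$.* By Cramer's rule, each inequality used above asserts the positivity of a rational function of $M$. Its numerator and denominator have integer coefficients of absolute value at most $2^{\operatorname{poly}(k)}$, uniformly in $t$. A nonzero integer polynomial has no root larger than one plus the largest absolute value of its coefficients. So all the inequalities already hold beyond a threshold $2^{\operatorname{poly}(k)}$. ∎

### Proof of Theorem 3

Multiplying $\ell$ and $\lambda$ by a positive constant, and dividing the step by it, leaves GD unchanged. We may therefore assume $\lambda=2k$. Take the loss (4) built from the counter. It uses $3(b+1)k$ rows and columns, and its slacks are below $3k<2\lambda$, so Prop. 1 applies.

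(b) By (5) and property 2, for $t<T$,

$$\|\nabla\ell(W_t)\|-\lambda>\frac{b+1}3\ge\frac{\lambda}{3k}.$$

By property 3, $W_T$ satisfies (1), and $\min f_\lambda=f_\lambda(W_T)=0$. Since $f_\lambda(0)=\phi(0)$, property 4 gives (7). The values decrease strictly, because for $t<T$,

$$\phi_{t+1}(z^{t+1})\le\phi_{t+1}(z^t)=\phi(z^t)<\phi_t(z^t).$$

(a) Let $r\ge b+1$. At almost every starting point, each $U_i$ has rank $h_i$. These are the ranks at the start of stage $T$, and the analysis of a stage in Prop. 1 used the starting point only through these ranks. So the limit satisfies (1).

Now consider a critical point that violates (1). Some $G_i$ has a unit eigenvector $x$ with eigenvalue $\mu\notin[0,2\lambda]$. This vector is orthogonal to the ranges of $U_i$ and $V_i$, which are also orthogonal to each other. Hence $\operatorname{rank}U_i+\operatorname{rank}V_i<h_i\le r$, and there is a unit vector $e$ with $U_ie=V_ie=0$.

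By (9), adding $\tau xe^\top$ to $U_i$ changes $g$ by $\mu\tau^2+O(\tau^4)$. Adding it to $V_i$ instead changes $g$ by $(2\lambda-\mu)\tau^2+O(\tau^4)$. One of these two coefficients is negative, so the point is a strict saddle. ∎

### Proof of Corollary 4

Apply Thm. 3 with $k=\lfloor d/(3(b+1))\rfloor\ge4$. Then $d/b<6(k+1)\le2^{k+1}-2$, so $\lceil d/b\rceil<T$. ∎

### Proof of Proposition 5

At a critical point, $\lambda A^\top A=-A^\top\nabla\ell(AB^\top)B=\lambda B^\top B$. So $A$ and $B$ have the same kernel, and their rank is at most $d$. Multiply both on the right by a suitable orthogonal matrix, and add or delete zero columns. This gives a critical point of $g_{\lambda,d}$ with the same value.

The critical set of $g_{\lambda,d}$ is defined by equations of degree at most three in $D=(n+m)d$ variables. A subset of $\mathbb R^D$ defined by polynomial equations of degree at most $e$ has at most $e(2e-1)^{D-1}$ connected components [19]. Each component is semialgebraic, hence connected by piecewise smooth paths, so $g_{\lambda,d}$ is constant on it. There are thus at most $3\cdot5^{D-1}$ critical values. ∎

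### Proof of Theorem 6

We again take $\lambda=2k$, and write $\epsilon=\epsilon_{\rm conv}$.

**Step 1: local geometry of a stage.** Consider any loss (4) whose slacks at steps $1,\dots,T$ lie in $(0,2\lambda)$. Let $\mathcal E_t$ be the subspace of factors of width $bt$ in which $A_i,B_i$ vanish outside the last $b$ columns whenever $c_i>0$ and $i\notin S_{t-1}$. By (10), GD preserves $\mathcal E_t$.

Let $\mathcal M_t\subset\mathcal E_t$ consist of the points with $R=0$ and all $V_i=0$ at which each $U_i$ has $\rho_i^t$ singular values equal to $(z_i^t/\rho_i^t)^{1/2}$. It is a compact manifold, namely a product of points and scaled Stiefel manifolds. By Prop. 1, the exact stage $t$ starts in $\mathcal E_t$ and converges to a point of $\mathcal M_t$.

We claim that, on $\mathcal E_t$ and near $\mathcal M_t$, the difference $g-\phi_t(z^t)$ is at least a positive multiple of the squared distance to $\mathcal M_t$. Put $\hat X_i=U_iU_i^\top$. By (9) and the convexity of $F$,

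$$g\ge F(\hat X)+\sum_i\big\langle2\lambda I-G_i(\hat X),\,V_iV_i^\top\big\rangle+\frac\lambda2\|R\|_F^2 .$$

The matrices $2\lambda I-G_i(\hat X)$ are uniformly positive definite near $\mathcal M_t$. On $\mathcal E_t$, the rank of $U_i$ is at most $\rho_i^t$. Let $\mu_{il}$, $l\le\rho_i^t$, be its largest singular values, and let $\zeta_i=\sum_l\mu_{il}^2$. By (12),

$$F(\hat X)=\phi_t(\zeta)+\frac12\sum_{i,l}\omega_i\big(\mu_{il}^2-\zeta_i/\rho_i^t\big)^2 .$$

For some $\alpha>0$, we also have

$$\phi_t(\zeta)-\phi_t(z^t)\ge\alpha\|\zeta-z^t\|_2^2+\sum_{i\notin S_t}\partial_i\phi(z^t)\,\zeta_i .$$

The slacks are positive, so $F(\hat X)-\phi_t(z^t)$ is at least a positive multiple of $\sum_{i,l}\big(\mu_{il}-(z_i^t/\rho_i^t)^{1/2}\big)^2$. This proves the claim. It follows that the Hessian of $g|_{\mathcal E_t}$ vanishes on the tangent spaces of $\mathcal M_t$ and is positive definite on its normal spaces.

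**Step 2: setting the length of each stage.** Start from the counter, and put $u_0=1-2\sum_{i\geq1}(u_i-v_i)$. By the proof of Prop. 2, we can fix $M$ so that, at each $z^t$, the values $u_0,\dots,u_k$ are within $1/8$ of the binary digits of $t$. Let $L$ be $1+2\lambda$ plus the largest value of $\|\nabla^2g\|$ on the manifolds $\mathcal M_1,\dots,\mathcal M_T$ of this instance. Let $Q=16(3L+2)$.

Introduce variables $\bar x_0,x_0,\dots,\bar x_k,x_k$, in this order, with penalty coefficient zero. Put $\Gamma_j=1+\sum_{i<j}x_i$. We assign to $\bar x_j$ and $x_j$, respectively, the affine *targets*

$$\tfrac12-u_j\qquad\text{and}\qquad(Q^{2^j}-1)\,\Gamma_j-4Q^T\bar x_j .$$

Suppose that the counter is at $z^t$ and that each new variable equals the positive part of its target. We show by induction that $\Gamma_j=Q^{\,t\bmod2^j}$ and that no target is zero.

- If digit $j$ of $t$ is one, then $\bar x_j=0$, and so $\Gamma_{j+1}=Q^{2^j}\Gamma_j$.
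- If it is zero, then $\bar x_j\ge3/8$. Since $(Q^{2^j}-1)\Gamma_j<Q^T$, the target of $x_j$ is negative, and so $\Gamma_{j+1}=\Gamma_j$.

In particular, $\Gamma:=\Gamma_{k+1}$ equals $Q^t$.

For the $l$-th new variable, add to $\phi$ the term $\frac12\eta^l(\text{variable}-\text{target})^2$. The sum is strictly convex, since each target involves only earlier variables. Divide the optimality condition of the $l$-th new variable by $\eta^l$, and let $\eta\to0$. On the supports just described, the limiting system is block triangular and nonsingular, and its inequalities are strict. As in the proof of Prop. 2, the solutions converge to those of the limiting system. For small $\eta$, therefore:

- the counter keeps its supports, and properties 1 and 2 hold for its variables;
- the new slacks lie in $(0,2\lambda)$;
- $\Gamma(z^t)\ge\frac Q2\,\Gamma(z^{t-1})>0$ for $2\le t\le T$;
- $\phi_t(z^t)-\phi(z^T)>0.99\,(\phi(0)-\phi(z^T))$ for $t<2^k$;
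- $\|\nabla^2g\|<L$ on every $\mathcal M_t$.

For the last point, note that the terms added to $\phi$ tend to zero, with their derivatives, on bounded sets. The remaining contribution of the new blocks to (9) has a Hessian of norm $2\lambda$.

Fix such an $\eta$. Add one last variable $x_*$, with penalty coefficient zero, and the term $\frac12x_*^2+\eta'x_*\Gamma$. For small $\eta'>0$ the quadratic remains strictly convex. The points $z^t$ are unchanged, with $x_*=0$, and the slack of $x_*$ is $\theta_t=\eta'\,\Gamma(z^t)$. We may assume that $\|\nabla^2g\|<L$ still holds on each $\mathcal M_t$, and that

$$0<\theta_t\le1,\qquad \theta_t\ge\tfrac Q2\,\theta_{t-1}\quad(t\geq2). \tag{14}$$

On $\mathcal M_t$, the Hessian is the direct sum of a part that does not depend on $\eta'$ and the part belonging to $x_*$, whose eigenvalues are $\theta_t$ and $2\lambda-\theta_t$. By Step 1 we can thus fix $\eta'$ so small that $\theta_t$ is the least eigenvalue of the Hessian of $g|_{\mathcal E_t}$ on every normal space of $\mathcal M_t$.

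The resulting loss uses $3(b+1)k+2k+3$ rows and columns. The proof of Thm. 3 applies to it, now with $\min f_\lambda=\phi(z^T)$.

**Step 3: comparison with the exact run.** The starting points of the first $T$ exact stages lie in fixed bounded sets. Let $\gamma\le1/(4L)$ be small enough for Lemma A.1 to apply to them. Use the same new columns in the exact run and in the run with tolerance $\epsilon$. Fix a realization for which the almost sure rank conditions in the proof of Prop. 1 hold. Below, $C$ denotes positive constants that depend on neither $\epsilon$ nor $s$.

Let $Z_t$ and $Z_t^\epsilon$ be the pairs of factors at the end of stage $t$ in the two runs. We prove by induction on $t$ that, as $\epsilon\to0$,

$$Z_t^\epsilon\to Z_t,\qquad \|(A_i,B_i)\|_F\le C\epsilon^{1/(8\theta_t)}\ \text{ at }Z_t^\epsilon\text{ for each counter variable }i\notin S_t. \tag{15}$$

Let $Y_s^0$ and $Y_s$ be the GD iterates of stage $t$ in the two runs, the second continued past its stopping time. Let $\tilde Y_s$ be the iterates started from the orthogonal projection of $Y_0$ onto $\mathcal E_t$. For $t=1$ the three sequences coincide. For $t>1$, the induction hypothesis gives $Y_0,\tilde Y_0\to Y_0^0$ and

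$$\|Y_0-\tilde Y_0\|_F\le C\epsilon^{1/(8\theta_{t-1})}.$$

Choose $\delta>0$ so that the following hold within distance $2\delta$ of $\mathcal M_t$.

1. $\|\nabla^2g\|\le L$.
2. The scalar $G_*$ of the block of $x_*$ lies in $[\theta_t/2,3\theta_t/2]$.
3. $\frac14I\preceq G_i\preceq(2\lambda-\frac14)I$ for each counter variable $i\notin S_t$.
4. On $\mathcal E_t$, a GD step multiplies the distance to $\mathcal M_t$ by at most $1-\gamma\theta_t/2$.

The first three follow by continuity. The fourth follows by linearizing GD at a nearest point of $\mathcal M_t$, where the normal eigenvalues lie in $[\theta_t,L]$.

Fix $s_0$ such that $Y_{s_0}^0$ is at distance less than $\delta$ from $\mathcal M_t$. For small $\epsilon$, the same holds for all $\tilde Y_s$ with $s\ge s_0$, and

$$\|\nabla g(\tilde Y_s)\|_F\le Ce^{-\gamma\theta_ts/2}. \tag{16}$$

*The stage is not too long.* Let $J=\lceil3\log(1/\epsilon)/(\gamma\theta_t)\rceil$. The first $s_0$ steps enlarge $\|Y_s-\tilde Y_s\|_F$ by a bounded factor. Each later step enlarges it by at most $1+\gamma L$, as long as it is below $\delta$. For $t>1$, (14) gives

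$$\frac1{8\theta_{t-1}}-\frac{3L}{\theta_t}\ge\frac{Q/16-3L}{\theta_t}\ge2 .$$

Induction on $s$ therefore yields, for small $\epsilon$,

$$\|Y_s-\tilde Y_s\|_F\le C\epsilon^2\qquad\text{for all }s\le J. \tag{17}$$

By (16) and (17), $\|\nabla g(Y_J)\|_F\le C\epsilon^{3/2}<\epsilon$. So the stopping time $s_\epsilon$ is at most $J$.

*The stage is not too short.* In the exact run, the factor $U_*$ of the block of $x_*$ is nonzero at every iterate and tends to zero. Hence no $Y_s^0$ is critical, and $s_\epsilon>s_0$ for small $\epsilon$. Also, $\|U_*\|_F$ at $Y_{s_0}$ stays bounded away from zero as $\epsilon\to0$. For $s_0\le s\le J$, (10) and condition 2 give

$$\|\nabla g(Y_s)\|_F\ge\|G_*U_*\|_F\ge C^{-1}\big(1-\tfrac32\gamma\theta_t\big)^s\ge C^{-1}e^{-2\gamma\theta_ts},$$

where the last inequality uses $\gamma\theta_t\le1/4$. Consequently,

$$\gamma s_\epsilon\ge\frac{\log(1/\epsilon)}{2\theta_t}-C. \tag{18}$$

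*Conclusion.* By (10) and condition 3, the blocks of the counter variables outside $S_t$ contract by a factor of at most $1-\gamma/4$ at each step between $s_0$ and $s_\epsilon$. With (18), this proves the bound in (15).

For every fixed $s$ we have $\tilde Y_s\to Y_s^0$. By (16), the path of $\tilde Y$ after time $s$ has length at most $Ce^{-\gamma\theta_ts/2}$. Since $s_\epsilon\to\infty$, these two facts and (17) give $Z_t^\epsilon\to Z_t$. This completes the induction.

The inequalities in Thm. 3(b) are strict, and $W_T$ satisfies (1) while $\epsilon_{\rm crit}>0$. By (15), for all sufficiently small $\epsilon$ the run with tolerance $\epsilon$ therefore performs exactly $T$ stages and satisfies (7). This holds for almost every realization of the columns, so the probability of this event tends to one. ∎
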